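\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\step}[1]{\medskip\noindent\textsc{Step #1.}}

\title{A ratio limit theorem and the laws of iterated and triple logarithms for light-tailed Markovian queueing networks of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study positive recurrent Markovian networks with any finite number of queues. These are partially homogeneous Markov chains in an orthant, with bounded jumps and finitely many phases, subject to a local communication condition. We prove that either the running maximum of the total population grows faster than $\log t$, or both the stationary law and the cycle length have exponential moments. In the second case, for every unbounded sum of queue lengths, the stationary tail and the tail of the cycle maximum satisfy a ratio limit theorem and are of the same order. Consequently the running maximum, centered by a stationary quantile, obeys a discrete Gumbel approximation, a law of the iterated logarithm and a law of the triple logarithm. This covers all open generalized Jackson networks of single-server stations with phase-type distributions and loads below one. For a class of systems with Poisson input and general service times, the same conclusions follow if the stationary tail has a positive finite logarithmic decay rate and the cycle length has all moments.
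\end{abstract}

\section{Introduction and main results}

The classical approach to extremes of a queue is to find the tail of its maximum over one regeneration cycle and then to apply the theory of independent maxima, see \cite{And,Igl} and the survey \cite{Asm}. Almost sure (a.s.) results are obtained in the same way. Glasserman and Kou \cite{GK} treated cycle maxima with an exponential tail. Marynych and Matsak \cite{MM} proved a law of the iterated logarithm for the $\limsup$ and a law of the triple logarithm for the $\liminf$ whenever the logarithm of this tail is within a bounded distance of a sufficiently regular function. They checked the hypothesis for three one-dimensional models in which the tail can be computed.

For networks such a computation is rarely possible. Exact tail asymptotics are well understood for two queues \cite{BM,KM}. In higher dimensions they are available for product-form networks and under special assumptions on how an overflow develops \cite{McD,FM}, see the survey \cite{Miy}. Overflow paths can be complicated even in small systems \cite{FM2}. The general theory works on the logarithmic scale, as in the large deviation principles of \cite{DE,Puh} and the recent peak estimates of \cite{LTX}. That scale locates the maximum up to time $t$ with an error $o(\log t)$, while the fluctuations described in \cite{GK,MM} are of orders $\log\log t$ and $\log\log\log t$.

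In this article we show that the computation can be avoided. We prove a ratio limit theorem for networks of arbitrary dimension, and it suffices for both weak and a.s.\ limit laws. To our knowledge no general result of this kind was known for three or more queues.

Several ideas are borrowed. Rough asymptotics were combined with a smoothing component by Foley and McDonald \cite{FM} and Ignatiouk-Robert \cite{IR} to obtain ratio limits for Green functions of Markov additive processes. Repeating pieces of a path in order to prove that a rate exists is in the spirit of \cite{DE}. The final passage from cycle maxima to the a.s.\ laws follows \cite{MM}. The main new ingredients are inequality \eqref{key}, which shows that a network cannot linger near a high level, and Lemma~\ref{ldil}(iii), which turns a light tail into exponential stability.

Let us introduce the setting. Let $Z(t)=(Q(t),J(t))$, $t\ge0$, be a right-continuous time-homogeneous strong Markov process on $\cS\subset\ZZ_+^d\times E$. Here $Q$ is the vector of queue lengths and $J$ is a phase with values in a Polish space $E$. States are written as $z=(x,j)$, $z'=(x',j')$. We put $z+y=(x+y,j)$ and $|x|=\sum_i|x_i|$, and denote the unit vectors by $e_i$. Fix a state $o$ which the process leaves after an exponential time, and let $T$ be the first time when $Z$ enters $o$ from another state. We write $\PP_z$ for the law of the process started at $z$, put $\PP=\PP_o$, and assume throughout that $\alpha_T=\EE T<\infty$. Then
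\[
\pi(\cdot)=\frac1{\alpha_T}\EE\int_0^T\mathbf 1\{Z(t)\in\cdot\}\,dt
\]
is a stationary distribution. Fix a nonempty set $I\subset\{1,\dots,d\}$ and put
\[
X(z)=\sum_{i\in I}x_i,\qquad X(t)=X(Z(t)),\qquad \bar X(t)=\sup_{0\le s<t}X(s).
\]
Thus $X$ may be the length of one queue or the total population. Finally, set
\[
\tau_n=\inf\{t:X(t)\ge n\},\qquad q(n)=\PP(\tau_n<T),\qquad \bar\pi(n)=\pi\{z:X(z)\ge n\},
\]
\[
A(t)=\min\{n\in\ZZ_+:\bar\pi(n)\le1/t\},\qquad L_2(t)=\log\log t,\qquad L_3(t)=\log\log\log t.
\]
The letter $C$ denotes finite constants whose values may change.

\begin{definition}\label{dnet}
We call $Z$ a \emph{Markovian network} if $E$ is finite, $Z$ is an irreducible Markov chain, and there is $K\in\mathbb N$ with the following properties.
\begin{enumerate}
\item[(M1)] The jumps of $Q$ have norm at most $K$. Whether $(x,j)$ belongs to $\cS$, and the rate of a jump from $(x,j)$ to $(x+y,j')$, depend on $x$ only through $(\min(x_i,K))_{i\le d}$.
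\item[(M2)] If $z\in\cS$ and $x_i\ge K$, then $z+e_i$ can be reached from $z$ in at most $K$ jumps.
\item[(M3)] If, in addition, some jump from $z$ decreases $x_i$, then $z-e_i$ can be reached from $z$ in at most $K$ jumps.
\end{enumerate}
\end{definition}

Here is our main result.

\begin{thm}\label{t1}
Let $Z$ be a positive recurrent Markovian network such that
\begin{equation}\label{light}
\sum_{z\in\cS}\pi(z)e^{\varepsilon|x|}<\infty\quad\text{for some }\varepsilon>0,
\end{equation}
and let $X$ be unbounded on $\cS$. Then there is $\gamma\in(0,\infty)$ such that
\begin{equation}\label{ratio}
\lim_{n\to\infty}\frac{\bar\pi(n+1)}{\bar\pi(n)}=\lim_{n\to\infty}\frac{q(n+1)}{q(n)}=e^{-\gamma},
\end{equation}
and
\begin{equation}\label{comp}
0<\inf_{n}\frac{q(n)}{\bar\pi(n)}\le\sup_{n}\frac{q(n)}{\bar\pi(n)}<\infty.
\end{equation}
Furthermore,
\begin{equation}\label{lil}
\limsup_{t\to\infty}\frac{\gamma(\bar X(t)-A(t))}{L_2(t)}=1,\qquad
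\liminf_{t\to\infty}\frac{\gamma(\bar X(t)-A(t))}{L_3(t)}=-1\qquad\text{a.s.},
\end{equation}
and, for every $k\in\ZZ$,
\begin{equation}\label{gum}
\PP(\bar X(t)<A(t)+k)-\exp(-c_te^{-\gamma k})\to0,\quad t\to\infty,
\end{equation}
where $c_t=tq(A(t))/\alpha_T$ stays bounded away from $0$ and $\infty$.
\end{thm}

By \eqref{ratio}, $A(t)\sim\gamma^{-1}\log t$. The next theorem shows that, for the total population, condition \eqref{light} is necessary for such logarithmic growth. It also identifies \eqref{light} with exponential stability.

\begin{thm}\label{t2}
For a positive recurrent Markovian network exactly one of the following holds:
\begin{itemize}
\item[(i)] condition \eqref{light} is satisfied and $\EE e^{\varepsilon T}<\infty$ for some $\varepsilon>0$;
\item[(ii)] both of these properties fail, and $\sup_{s<t}|Q(s)|/\log t\to\infty$ a.s.
\end{itemize}
\end{thm}

Theorem~\ref{t1} will be deduced from a Tauberian statement which does not need a finite phase space and therefore allows general service times. Put $D(t)=\sup_{u\le t}|Q(u)-Q(0)|$, and let $U_i$ be the Markov kernel which moves $z$ to $z+e_i$.

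\begin{definition}
We say that $Z$ satisfies condition $(\mathbb P)$ if there are $K\in\mathbb N$ and $\kappa>0$ with the following properties.
\begin{enumerate}
\item[(P1)] The jumps of $Q$ have norm at most $K$, and $\sup_z\EE_ze^{\theta D(1)}<\infty$ for all $\theta>0$.
\item[(P2)] For every $i\in I$ there is a right-continuous time-homogeneous Markov process on the set $\{z+ke_i:z\in\cS,\ x_i\ge K,\ k\in\ZZ\}$, with laws $\PP^i_z$, such that $\PP^i_{z+e_i}$ is the shift of $\PP^i_z$ by $e_i$. If $z\in\cS$ and $x_i\ge K$, then the path killed at the first time when $Q_i<K$ has the same law under $\PP^i_z$ and $\PP_z$.
\item[(P3)] The unit-time kernels $\mathsf P_i$ of these processes satisfy either (a) $\mathsf P_i=H_ie^{\kappa(U_i-1)}$ for all $i\in I$, where $H_i$ is a Markov kernel commuting with $U_i$, or (b) $\mathsf P_i\ge\kappa U_i$ for all $i\in I$.
\end{enumerate}
\end{definition}

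The process in (P2) is the system which behaves as if queue $i$ were always long. Alternative (a) holds when this queue receives an independent Poisson stream.

\begin{thm}\label{t3}
Let $Z$ satisfy condition $(\mathbb P)$, let $\EE T^r<\infty$ for all $r>0$, and assume that
\begin{equation}\label{rough}
\lim_{n\to\infty}n^{-1}\log\bar\pi(n)=-\gamma\quad\text{for some }\gamma\in(0,\infty).
\end{equation}
Then all the conclusions \eqref{ratio}--\eqref{gum} of Theorem~\ref{t1} hold.
\end{thm}

\begin{rem}
We give no formula for $\gamma$ or for the factor $e^{\gamma n}\bar\pi(n)$. Relation \eqref{rough} is proved for the networks of Theorem~\ref{t1}, but it is a hypothesis in Theorem~\ref{t3}. Some assumption like (M2) is needed for \eqref{ratio}: for a walk on $\ZZ_+$ which moves by $\pm2$ away from the origin, the ratios may depend on the parity of $n$.
\end{rem}

Section~\ref{sprel} contains three lemmas on Poisson variables and two lemmas on paths of Markovian networks. The theorems are proved in Section~\ref{sproofs}. Section~\ref{sappl} treats generalized Jackson networks and polling systems.

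\section{Preliminaries}\label{sprel}

By Stirling's formula, a Poisson variable with mean $s\in\mathbb N$ equals $s$ with probability at least $1/(3\sqrt s)$. We use this fact without further mention.

\begin{lemma}\label{lshift}
Let $F\subset\{1,\dots,d\}$ and $\Pi=\sum_{i\in F}\Pi_ie_i$, where the $\Pi_i$ are independent Poisson variables with mean $b$, independent of a random state $W$. If $h\in\ZZ_+^d$ is supported on $F$, then for every measurable set $\mathcal B$
\[
\PP(W+\Pi\in\mathcal B)^2\le\bigl(9(|h|+1)\bigr)^{|F|}e^{|h|^2/b}\,\PP(W+\Pi\in\mathcal B+h).
\]
\end{lemma}

\begin{proof}
Let $\Pi'$ be independent of $(W,\Pi)$ and have independent Poisson coordinates with means $h_i$. The density $\varrho$ of the law of $\Pi+\Pi'$ with respect to the law of $\Pi$ satisfies $\EE\varrho(\Pi)^2=\exp(\sum_ih_i^2/b)$. Now
\[
\PP(W+\Pi\in\mathcal B)\,\PP(\Pi'=h)\le\PP(W+\Pi+\Pi'\in\mathcal B+h)=\EE[\varrho(\Pi);W+\Pi\in\mathcal B+h],
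\]
and it remains to apply the Cauchy--Schwarz inequality.
\end{proof}

The next lemma upgrades logarithmic asymptotics to a ratio limit.

\begin{lemma}\label{ltaub}
Let $\Pi_n$ be Poisson with mean $b_n$, where $b_n/n\to\beta\in(0,\infty)$. Let $w_n:\ZZ\to[0,1]$ and $f_n(k)=\EE w_n(k-\Pi_n)$. Assume that $f_n(n)\ge e^{-\gamma n+o(n)}$ and that $f_n(k)\le e^{-\gamma k+o(n)}$ uniformly in $|k-n|\le n/4$. Then $f_n(n+1)/f_n(n)\to e^{-\gamma}$.
\end{lemma}

\begin{proof}
Put $p_j=\PP(\Pi_n=j)$ and $j_0=b_ne^\gamma$, so that $p_{j+1}/p_j=e^{-\gamma}j_0/(j+1)$. Fix $\varepsilon>0$ so small that $h=\lfloor\varepsilon j_0\rfloor\le n/5$ for large $n$. Then
\begin{align*}
p_j&\le e^{-\gamma h}(1+\varepsilon)^{-h}p_{j-h}&&\text{for }j\ge(1+2\varepsilon)j_0,\\
p_j&\le e^{\gamma h}(1-\varepsilon)^{h}p_{j+h}&&\text{for }j\le(1-2\varepsilon)j_0.
\end{align*}
For $k\in\{n,n+1\}$ these indices contribute to $f_n(k)=\sum_jw_n(k-j)p_j$ at most
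\[
e^{-\gamma h}(1+\varepsilon)^{-h}f_n(k-h)+e^{\gamma h}(1-\varepsilon)^hf_n(k+h)\le(1+\varepsilon)^{-h}e^{-\gamma n+o(n)}=o(f_n(n)).
\]
Hence, with both sums taken over $|j-j_0|\le3\varepsilon j_0$,
\[
f_n(n)=\sum w_n(n-j)p_j+o(f_n(n)),\qquad f_n(n+1)=\sum w_n(n-j)p_{j+1}+o(f_n(n)).
\]
In this range $p_{j+1}/p_j=e^{-\gamma}(1+O(\varepsilon))$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

A Poisson component can be extracted even when the system has no Poisson input.

\begin{lemma}\label{lcomp}
Let a Markov kernel $\mathsf P$ commute with $U_i$ and satisfy $\mathsf P\ge\kappa U_i$ for all $i\in F$. After an independent Poisson number of steps with mean $s$, the state of the corresponding chain has the form $W+\Pi$ of Lemma~\ref{lshift} with $b=\kappa s$.
\end{lemma}

\begin{proof}
The kernel $H=\mathsf P-\kappa\sum_{i\in F}U_i$ is nonnegative, has constant mass $1-\kappa|F|$ and commutes with these shifts. Therefore
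\[
e^{s(\mathsf P-1)}=e^{s(H-1+\kappa|F|)}\prod_{i\in F}e^{\kappa s(U_i-1)},
\]
and the first factor on the right is a Markov kernel.
\end{proof}

In the rest of this section $Z$ is a Markovian network. Definition~\ref{dnet} remains valid when $K$ is increased, so we assume that no coordinate of $o$ exceeds $K$. Uniformize $Z$ at a rate $\lambda_0$ equal to twice the maximal total jump rate. We obtain a discrete-time chain $(\zeta_k)$ with a kernel $P$ such that $P(z,z)>0$. By (M1), $P$ has a smallest positive entry $p_*$.

For $F\subset\{1,\dots,d\}$ define $P_F(z,z')=P(z+u,z'+u)$, where $u$ is supported on $F$ and has sufficiently large entries there. This is a Markov kernel on the set of all $z\in\ZZ^d\times E$ with $z+u\in\cS$ for such $u$. It commutes with $U_i$, $i\in F$, and agrees with $P$ at the states with $x_i\ge K$ for all $i\in F$. By (M2),
\begin{equation}\label{minor}
P_F^K\ge\kappa_0U_i,\quad i\in F,\qquad\text{where }\kappa_0=p_*^K.
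\end{equation}
Put $C_0=2K^2\log(1/p_*)+K/\kappa_0$ and $K_0=\lceil K^2(C_0+3)\rceil$.

Given an integer $a\ge K$, define the dilation of a state by
\[
\psi_Mz=z+(M-1)y(z),\quad M\in\mathbb N,\qquad\text{where }y(z)=((x_i-a)^+)_{i\le d}.
\]
Let $V(z)$ be the infimum of all $v\ge0$ such that $P^{k_M}(o,\psi_Mz)\ge e^{-vM}$ for all large $M$ and some integers $k_M=O(M)$. Note that $V$ depends on $a$ and that $V(o)=0$. Given also $\Lambda\in\mathbb N$, we call $z$ and $z'$ \emph{matched} if $j=j'$ and, for each $i$, either $x_i=x_i'\le a$ or $\min(x_i,x_i')>a+K_0\Lambda$.

\begin{lemma}\label{ldil}
The following holds for all $a\ge K$ and $\Lambda\in\mathbb N$.
\begin{itemize}
\item[(i)] If $P(z,z')>0$, then $V(z')\le V(z)+C_0$. In particular, $V$ is finite.
\item[(ii)] If $z,z'$ are matched, $1\le\ell\le\Lambda$ and $p=P^\ell(z,z')>0$, then $V(z')\le V(z)+\log(1/p)$.
\item[(iii)] If in (ii) also $y(z')\ne0$, then for every $\delta\in(0,1]$
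\[
\Bigl(1+\frac{\delta\ell}{|y(z')|}\Bigr)V(z')\le V(z)+2\log(1/p)+C_0\delta^2\ell.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $y=y(z)$ and $y'=y(z')$.

(i) Let $u$ be the coordinatewise minimum of $y$ and $y'$. The states $z+w$ with $0\le w\le(M-1)y$ have the same possible jumps as $z$. If $y_i>u_i$, then $x_i>a$ and the jump $z\to z'$ decreases $x_i$. Hence (M3) leads from $\psi_Mz$ to $z+(M-1)u$. One step then leads to $z'+(M-1)u$. If $y_i'>u_i$, then $x_i'>a$, so (M2) leads further to $\psi_Mz'$. This path has at most $1+K(M-1)|y-y'|\le K^2M$ steps, and its probability is at least $p_*^{K^2M}$.

(ii) Let $F=\{i:x_i>a\}$. Every path of length $\ell$ from $z$ keeps the coordinates in $F$ above $a$. Thus $P^\ell(z+w,z'+w)=p$ for every $w\ge0$ supported on $F$. Take $w=(M-1-r)y+ry'$ for $r=0,\dots,M-1$. Since $y'-y=x'-x$, these $M$ transitions can be concatenated, which gives
\begin{equation}\label{rep}
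P^{M\ell}(\psi_Mz,\psi_Mz')\ge p^M.
\end{equation}
The same inequality holds for $P_F$.

(iii) Put $\beta=\delta\ell/|y'|$. For a large integer $M'$ set $M=\lceil M'/(1+\beta)\rceil$ and $h=(M'-M)y'$. Then $h\ge0$ is supported on $F$, $|h|\le\delta\ell M$, and $\psi_Mz'+h=\psi_{M'}z'$. Let $\nu$ be Poisson with mean $s=\lceil M\ell/K\rceil$. Adding fewer than $K$ holding steps to \eqref{rep}, we get
\[
\EE P_F^{K\nu}(\psi_Mz,\psi_Mz')\ge p^Mp_*^K/(3\sqrt s).
\]
By \eqref{minor}, Lemmas~\ref{lcomp} and~\ref{lshift} apply to the kernel $P_F^K$ with $b=\kappa_0s$. They yield
\begin{equation}\label{noisy}
\EE P_F^{K\nu}(\psi_Mz,\psi_{M'}z')\ge p^{2M}\exp\bigl(-K\delta^2\ell M/\kappa_0-o(M)\bigr).
\end{equation}
Since $p\ge p_*^\ell$, the right-hand side is at least $e^{-C_0\ell M-o(M)}$.

The coordinates of $\psi_Mz$ in $F$ exceed $a+MK_0\Lambda$. Hence $P_F^k(\psi_Mz,\cdot)=P^k(\psi_Mz,\cdot)$ for $k\le MK_0\Lambda/K$. Moreover,
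\[
\PP(K\nu>MK_0\Lambda/K)\le e^{2s-MK_0\Lambda/K^2}\le e^{-(C_0+1)\ell M},
\]
which is negligible in \eqref{noisy}. So the lower bound \eqref{noisy} also holds for $P^k(\psi_Mz,\psi_{M'}z')$ with some $k\le MK_0\Lambda/K$. As $M'\sim(1+\beta)M$, the claim follows.
\end{proof}

We now show that every long path consists mostly of pieces with matched ends.

\begin{lemma}\label{lskel}
There is a function $\omega$ with $\omega(0+)=0$ such that for every $\varepsilon\in(0,1/8)$ some finite family of pairs $(a,\Lambda)$ has the following property. Let $t\in\mathbb N$ be large enough and let $\cA$ be a set of paths $(\zeta_0,\dots,\zeta_t)$ with $\PP(\cA)>0$. Then there are a pair $(a,\Lambda)$ in the family, times $0=t_0<\dots<t_m=t$ with $m\le4\varepsilon t$, and a path in $\cA$ with states $z_k$ at the times $t_k$, $z_0=o$, such that, with $\ell_k=t_k-t_{k-1}$,
\begin{itemize}
\item[(i)] if $\ell_k\ge2$, then $\ell_k\le\Lambda$ and $z_{k-1},z_k$ are matched;
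\item[(ii)] $\prod_{k=1}^mP^{\ell_k}(z_{k-1},z_k)\ge\PP(\cA)e^{-\omega(\varepsilon)t}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $a_1=K$ and, for $1\le r\le\lceil d/\varepsilon\rceil$,
\[
n_r=|E|(a_r+2)^d,\qquad\Lambda_r=\lceil n_r/\varepsilon\rceil,\qquad a_{r+1}=a_r+K_0\Lambda_r.
\]
Consider a path of positive probability. Call a time $k<t$ bad for $r$ if some coordinate of $\zeta_k$ lies in $(a_r,a_{r+1}]$, and good otherwise. A time is bad for at most $d$ values of $r$. So we can choose $r$ for which there are at most $\varepsilon t$ bad times.

Split $\{0,\dots,t-1\}$ into consecutive blocks of $\Lambda_r$ times, the last one possibly shorter. Starting from $0$, we cut the path as follows. From a bad time we make a single step. From a good time we move to the last good time of the same block with the same phase and the same vector $(\min(x_i,a_r+1))_{i\le d}$, and then make a single step. If the first move has positive length, its ends are matched. The rule for good times is used at most $n_r$ times in each block. Hence, for large $t$,
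\[
m\le\varepsilon t+2n_r(t/\Lambda_r+1)\le4\varepsilon t.
\]

Call $(r,(t_k),(z_k))$ the skeleton of the path. Given $m$, there are at most $\binom tm$ choices of the times. By the inequality between the arithmetic and geometric means, the number of choices of the states is then at most
\[
\prod_{k=1}^m|E|(3K\ell_k)^d\le\bigl(|E|(3Kt/m)^d\bigr)^m.
\]
For large $t$ there are therefore at most $e^{\omega(\varepsilon)t}$ skeletons, where $\omega(\varepsilon)=C\varepsilon\log(1/\varepsilon)$. One of them is shared by a subset of $\cA$ of probability at least $\PP(\cA)e^{-\omega(\varepsilon)t}$. This probability does not exceed the product in (ii).
\end{proof}

\section{Proofs of Theorems \ref{t1}, \ref{t2} and \ref{t3}}\label{sproofs}

\begin{proof}[Proof of Theorem~\ref{t3}]
Throughout, $n$ is large and $\varepsilon_n=e^{-3\gamma n}$. For $s\in\mathbb N$ put $\nu_s=s$ in case (a) of (P3). In case (b) let $\nu_s$ be a Poisson variable with mean $s$, independent of the process. By (P3) and Lemma~\ref{lcomp}, under $\PP_z^i$ we have
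\begin{equation}\label{repr}
Z(\nu_s)\overset{d}{=}W+\Pi e_i,
\end{equation}
where $\Pi$ is Poisson with mean $\kappa s$ and independent of $W$.

By (P1) and the Markov property, $\EE_ze^{\theta D(k)}\le C_\theta^k$ for $k\in\mathbb N$. Use Chernoff's bound with $\theta=4\gamma/c$. For every $c>0$ and all sufficiently small $\sigma>0$ it gives
\begin{equation}\label{speed}
\sup_z\PP_z\bigl(D(\nu_s+\sigma n)>cn\bigr)\le\varepsilon_n,\qquad1\le s\le\sigma n.
\end{equation}
Fix $\sigma\le1/(\gamma\kappa)$ for which \eqref{speed} holds with $c=1/(5d)$. Fix also $B\in\mathbb N$ with $\sup_z\PP_z(D(1)>B)\le1/2$.

Let $\cG_n=\{z\in\cS:X(z)\ge n/2\}$. For $z\in\cG_n$ let $i$ be the first index in $I$ with $x_i\ge n/(2d)$, and put $\PP_z^*=\PP_z^i$. As long as $D\le n/(5d)$, the path avoids $o$ and $Q_i\ge K$. Consequently, up to time $\nu_s+\sigma n$, the laws $\PP_z$ and $\PP_z^*$ agree on an event of probability at least $1-\varepsilon_n$ on which $o$ is not visited.

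\step1 \emph{The stationary tail.} Let $s=\lfloor\sigma n\rfloor$ and
\[
f_n(k)=\int_{\cG_n}\PP_z^*(X(\nu_s)\ge k)\,\pi(dz).
\]
By \eqref{repr}, $f_n$ has the form required in Lemma~\ref{ltaub}. By stationarity and \eqref{speed}, $|f_n(k)-\bar\pi(k)|\le\varepsilon_n$ for $k\ge3n/4$. Thus \eqref{rough} and Lemma~\ref{ltaub} give the first limit in \eqref{ratio}.

After $\tau_n$ the process $X$ stays at or above $n-B$ for a unit of time with probability at least $1/2$. Together with H\"older's inequality this shows that, for every $r>1$,
\begin{equation}\label{two}
q(n)\le2\alpha_T\bar\pi(n-B),\qquad\alpha_T\bar\pi(n)\le\EE[T;\tau_n<T]\le(\EE T^r)^{1/r}q(n)^{1-1/r}.
\end{equation}
Hence $q(n)=e^{-\gamma n+o(n)}$.

\step2 \emph{The basic inequality.} Let $1\le s\le\sigma n$ and $h_s=\lceil\gamma\kappa s/2\rceil$. Then $h_s\le n$ and $h_s^2/(\kappa s)\le\gamma h_s/2+C$. We claim that for every $z\in\cS$
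\begin{equation}\label{point}
\PP_z(X(s)\ge n-B)^2\le Cs^2e^{\gamma h_s/2}\bigl(\PP_z(\tau_{n-B+h_s}<T)+\varepsilon_n\bigr).
\end{equation}
For $z\notin\cG_n$ this follows from \eqref{speed}. For $z\in\cG_n$ we have
\[
\PP_z(X(s)\ge n-B)\le3\sqrt s\,\PP_z^*(X(\nu_s)\ge n-B)+\varepsilon_n.
\]
By \eqref{repr} and Lemma~\ref{lshift},
\[
\PP_z^*(X(\nu_s)\ge n-B)^2\le Cs\,e^{\gamma h_s/2}\,\PP_z^*(X(\nu_s)\ge n-B+h_s).
\]
The last probability is at most $\PP_z(\tau_{n-B+h_s}<T)+\varepsilon_n$, and \eqref{point} follows.

Let $\rho$ be a stopping time and let $\cA\subset\{\rho<T\}$ be an event observable at time $\rho$. We apply the strong Markov property, the Cauchy--Schwarz inequality and \eqref{point}. Since $\EE[\PP_{Z(\rho)}(\tau_k<T);\cA]\le q(k)$ and $\varepsilon_n\le q(2n)$, we obtain
\begin{equation}\label{key}
\PP\bigl(\cA,\ X(\rho+s)\ge n-B\bigr)^2\le Cs^2e^{\gamma h_s/2}\,\PP(\cA)\,q(n-B+h_s),\qquad1\le s\le\sigma n.
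\end{equation}

\step3 \emph{The process does not linger near a high level.} Put $s=\lfloor\sigma n\rfloor$, $\delta=\gamma\kappa\sigma/8\le1/8$ and $m=\lceil(1-\delta)n\rceil$. Let $\Gamma_n$ be the event that $X(u)\ge n$ for some $u\in[\tau_m+s,T)$. We show that
\begin{equation}\label{linger}
\PP(\Gamma_n)\le e^{-\gamma(1+\delta/4)n+o(n)}.
\end{equation}
Let $u$ be the first such time. With conditional probability at least $1/2$ we have $X(\lceil u\rceil)\ge n-B$. The integer $v=\lceil u\rceil-s$ satisfies $\tau_m\le v<u<T$. Therefore, with $t_n=e^{\gamma\delta n/4}$,
\[
\PP(\Gamma_n)\le\PP(T>t_n)+2\sum_{0\le v\le t_n}\PP\bigl(\tau_m\le v<T,\ X(v+s)\ge n-B\bigr).
\]
The first term is at most $\varepsilon_n$, because $T$ has all moments. We have $h_s=4\delta n+O(1)$ and $\PP(\tau_m\le v<T)\le q(m)$. So, by \eqref{key}, the square of each summand is at most
\[
\exp\bigl(2\gamma\delta n-\gamma(1-\delta)n-\gamma(1+4\delta)n+o(n)\bigr)=e^{-\gamma(2+\delta)n+o(n)},
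\]
uniformly in $v$. This proves \eqref{linger}.

\step4 \emph{The cycle maximum.} Keep $s$, $\delta$ and $m$ from Step 3. Choose $\sigma'\le\sigma$ for which \eqref{speed} holds with $c=\delta/2$, and put $\nu=\nu_{\lfloor\sigma'n\rfloor}$. Let $\Delta_k$ be the event that $X(u)\ge k$ for some $u\in[\nu,\nu+s]$. Since $Z(\tau_m)\in\cG_n$, we can define
\[
f_n(k)=\EE\bigl[\PP^*_{Z(\tau_m)}(\Delta_k);\tau_m<T\bigr].
\]
Put $g(z,k)=\PP^i_z(\sup_{u\le s}X(u)\ge k)$. The Markov property at $\nu$, relation \eqref{repr} and shift invariance give
\[
\PP_z^i(\Delta_k)=\EE g(W+\Pi e_i,k)=\EE g(W,k-\Pi).
\]
Thus $f_n$ again has the form required in Lemma~\ref{ltaub}. Comparing $\PP_z^*$ with $\PP_z$, we get $f_n(k)\le q(k)+\varepsilon_n$ for all $k$.

Now let $k\in\{n,n+1\}$. On $\{\tau_k<T\}\setminus\Gamma_n$ we have $\tau_k<\tau_m+s$. Since $X(\tau_m)\le m+K$, the event $\tau_k<\tau_m+\nu$ has probability at most $\varepsilon_n$, by the choice of $\sigma'$. Hence
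\[
q(k)\le f_n(k)+\PP(\Gamma_n)+2\varepsilon_n.
\]
By \eqref{linger}, $f_n(k)\sim q(k)$ for these two values of $k$. Lemma~\ref{ltaub} gives the second limit in \eqref{ratio}.

\step5 \emph{Comparison of the tails.} The bound $q(n)\le C\bar\pi(n)$ follows from \eqref{two} and \eqref{ratio}. For the converse, recall that $\alpha_T\bar\pi(n)$ is the mean time during which $X\ge n$ in $[\tau_n,T)$. The times after $\tau_n+\lfloor\sigma n\rfloor$ contribute at most $\EE[T;\Gamma_n]$. This is $o(q(n))$ by \eqref{linger} and H\"older's inequality.

For $1\le s\le\sigma n$ the interval $[\tau_n+s-1,\tau_n+s)$ contributes at most
\[
2\PP\bigl(\tau_n<T,\ X(\tau_n+s)\ge n-B\bigr).
\]
By \eqref{ratio}, $q(n-B+h)\le Ce^{-3\gamma h/4}q(n)$ for all $h\ge0$. So \eqref{key} bounds this contribution by $Cs\,e^{-\gamma h_s/8}q(n)$. Summing over $s$ proves \eqref{comp}.

\step6 \emph{The limit laws.} Put $R(n)=-\log q(n)$, so that $R(n+1)-R(n)\to\gamma$. By \eqref{ratio} and \eqref{comp}, $c_t$ stays bounded away from $0$ and $\infty$. In other words, $R(A(t))=\log t+O(1)$.

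Let $Y_k$ be the maximum of $X$ over the first $k$ cycles, and let $\xi_k$ be the maximum of the first $k$ terms of a sequence of independent standard exponential variables. It is known that
\[
\limsup_{k\to\infty}\frac{\xi_k-\log k}{L_2(k)}=1,\qquad\liminf_{k\to\infty}\frac{\xi_k-\log k}{L_3(k)}=-1\qquad\text{a.s.},
\]
see \cite[Lemma 1]{MM}. The sequence $(Y_k)$ has the same law as the sequence $(\max\{n:R(n)\le\xi_k\})$, and $R$ has bounded increments. So both relations hold with $R(Y_k)$ in place of $\xi_k$.

Let $N(t)$ be the number of cycles completed by time $t$. It runs through all nonnegative integers, $N(t)\sim t/\alpha_T$ a.s., and
\begin{equation}\label{sand}
Y_{N(t)}\le\bar X(t)\le Y_{N(t)+1}.
\end{equation}
Hence the two relations also hold for $R(\bar X(t))-R(A(t))$, normalized by $L_2(t)$ and $L_3(t)$. This difference equals $(\gamma+o(1))(\bar X(t)-A(t))$, which gives \eqref{lil}.

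Finally, $\PP(Y_j<n)=(1-q(n))^j$ and $tq(A(t)+k)/\alpha_T=c_te^{-\gamma k}+o(1)$. Take $j=\lfloor(1\pm\varepsilon)t/\alpha_T\rfloor$, use \eqref{sand}, and let $\varepsilon\to0$. This yields \eqref{gum}.
\end{proof}

In the two remaining proofs $\eta$ denotes the number of steps of $(\zeta_k)$ in the first cycle. Given the chain, $T$ is a sum of $\eta$ independent exponential variables with rate $\lambda_0$. So $T$ has an exponential moment if and only if $\eta$ has one, and
\begin{equation}\label{cycle}
\bar\pi(n)\,\EE\eta=\EE\sum_{k<\eta}\mathbf 1\{X(\zeta_k)\ge n\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t2}]
Take $I=\{1,\dots,d\}$. The right-hand side of \eqref{cycle} is at most $\EE[\eta;K\eta\ge n-X(o)]$. So (i) holds if $\eta$ has an exponential moment.

Suppose that it has none. Then $\PP(\eta>t)=e^{-o(t)}$ along a sequence of integers $t\to\infty$. It is enough to prove that
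\begin{equation}\label{heavy}
q(n)=e^{-o(n)},\quad n\to\infty.
\end{equation}
Indeed, $\bar\pi(n)\ge q(n)/\EE\eta$ by \eqref{cycle}, so \eqref{light} then fails. Also $\PP(Y_k<c\log k)\le\exp(-k^{1-o(1)})$ for every $c>0$. The Borel--Cantelli lemma and \eqref{sand} give $\bar X(t)/\log t\to\infty$ a.s.

Assume that \eqref{heavy} is false, so that $q(n)\le e^{-\gamma_0n}$ for some $\gamma_0>0$ and infinitely many $n$. Let $a\ge K$ and $y(z)\neq0$, and for such $n$ put $M=\lceil n/|y(z)|\rceil$. Then $X(\psi_Mz)\ge n$. At most $k+1$ cycles begin by step $k$, whence $P^k(o,\psi_Mz)\le(k+1)e^{-\gamma_0n}$. It follows that
\[
V(z)\ge\gamma_0|y(z)|.
\]
Put $\delta=\min(1,\gamma_0/(2C_0))$ and $c_0=\gamma_0\delta/2$. Under the hypotheses of Lemma~\ref{ldil}(iii) we now have
\begin{equation}\label{drift}
V(z')\le V(z)+2\log(1/p)-c_0\ell,
\end{equation}
and $c_0$ depends neither on $a$ nor on $\Lambda$.

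Fix a small $\varepsilon>0$. Let $a_*$ and $\Lambda_*$ be the largest values of $a$ and $\Lambda$ in the family given by Lemma~\ref{lskel}. The set $\mathcal B=\{z\in\cS:\max_ix_i\le a_*\}$ is finite. By irreducibility, the number of visits to $\mathcal B$ during a cycle has an exponentially decaying tail. Let $\cA$ be the event that $\eta>t$ and $\mathcal B$ is visited at most $\varepsilon t/\Lambda_*$ times up to step $t$. Then $\PP(\cA)=e^{-o(t)}$ along our sequence.

Apply Lemma~\ref{lskel} to $\cA$. There are at most $4\varepsilon t$ pieces of length one, and for them we use Lemma~\ref{ldil}(i). The longer pieces with $y(z_k)=0$ end in $\mathcal B$, so their total length is at most $\varepsilon t$. For them we use Lemma~\ref{ldil}(ii). For all other pieces we use \eqref{drift}. Adding these inequalities gives
\[
0\le V(z_m)\le4C_0\varepsilon t+2\omega(\varepsilon)t+o(t)-c_0(1-5\varepsilon)t.
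\]
This is impossible for small $\varepsilon$ and large $t$. Hence \eqref{heavy} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Condition (P1) holds because the jumps and the rates are bounded. The chains with generators $\lambda_0(P_{\{i\}}-1)$ satisfy (P2). Their unit-time kernels dominate a positive multiple of $P_{\{i\}}^K$, so \eqref{minor} gives alternative (b) of (P3). By Theorem~\ref{t2}, $T$ and $\eta$ have exponential moments. In view of Theorem~\ref{t3}, it remains to prove \eqref{rough}.

Put $\gamma=\liminf_{n\to\infty}(-n^{-1}\log\bar\pi(n))$. Then $\gamma>0$ by \eqref{light}. Since $X$ is unbounded, there are $z\in\cS$ and $i\in I$ with $x_i\ge K$. By (M2), $\pi(z+ne_i)\ge\kappa_0^n\pi(z)$, so $\gamma<\infty$.

Choose $C_1$ such that $\EE[\eta;\eta>C_1n]\le e^{-2\gamma n}$ for large $n$. By \eqref{cycle}, along a sequence $n\to\infty$ there are integers $t\le C_1n$ with
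\[
\PP(X(\zeta_t)\ge n)\ge e^{-\gamma n+o(n)}.
\]
Here $t\to\infty$, because the jumps are bounded. Fix $\varepsilon$ and apply Lemma~\ref{lskel} to the event $\{X(\zeta_t)\ge n\}$, with $a_*$ as above. Parts (i) and (ii) of Lemma~\ref{ldil} give a state $z_m$ with $X(z_m)\ge n$ and
\[
V(z_m)\le\gamma n+(\omega(\varepsilon)+4C_0\varepsilon)C_1n+o(n).
\]
We have $X(\psi_Mz_m)\ge M(n-da_*)$, and $\pi(\psi_Mz_m)\ge\pi(o)P^k(o,\psi_Mz_m)$ for every $k$. Letting $M\to\infty$ and using the monotonicity of $\bar\pi$, we obtain
\[
\limsup_{k\to\infty}\bigl(-k^{-1}\log\bar\pi(k)\bigr)\le\frac{V(z_m)}{n-da_*}.
\]
Let $n\to\infty$ along our sequence and then $\varepsilon\to0$. The upper limit is at most $\gamma$, and \eqref{rough} follows.
\end{proof}

\section{Applications}\label{sappl}

\begin{example}[Generalized Jackson networks]\label{ex1}
Consider $d$ single-server stations which serve customers in order of arrival. Station $i$ receives an external renewal stream of rate $\lambda_i\ge0$ and has service times with mean $1/\mu_i$. A customer who leaves station $i$ goes to station $k$ with probability $r_{ik}$, and leaves the network with the remaining probability. All interarrival times, service times and routing decisions are independent, and the times have phase-type distributions on $(0,\infty)$. Suppose that the matrix $\mathsf R=(r_{ik})$ has spectral radius less than one, put $G=(1-\mathsf R)^{-1}$, and assume that
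\begin{equation}\label{load}
0<\lambda_i^*:=\sum_k\lambda_kG_{ki}<\mu_i,\qquad i=1,\dots,d.
\end{equation}
Let $J$ record the phases of the arrival streams and of the services in progress. We use representations in which every phase can be visited.

Property (M1) is clear. An external arrival followed by service completions along a route to station $i$ adds $e_i$ to $x$. Completions along a route from station $i$ to the exit subtract $e_i$. After either operation the phases can be restored as follows. We send customers along complete routes which together use every stream and every station. This leaves $x$ unchanged and restarts every clock. At its last restart, each clock is given an initial phase from which the required phase is accessible, and at the end it is moved to that phase. The number of jumps is bounded, so (M2) and (M3) hold. The same moves show irreducibility.

To check \eqref{light} we use a Lyapunov function of a familiar kind, compare \cite{IT}. Put
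\[
w_i(x)=\sum_kx_kG_{ki},\qquad v_i=w_i(1,\dots,1),\qquad u_i=w_i/v_i,\qquad u^*=\max_iu_i.
\]
From $w_i=x_i+\sum_kw_kr_{ki}$ we get $u^*\ge|x|/\sum_iv_i$ and
\begin{equation}\label{gap}
u^*-u_i\ge(u^*-x_i)/v_i.
\end{equation}
An external arrival at station $k$ increases $w_i$ by $G_{ki}$. A service completion at station $k$ changes $w_i$ by $-\mathbf 1\{k=i\}$ on average. So the mean increment of $w_i$ over $[0,t]$ is at most $(\lambda_i^*-\mu_i)t+C+o(1)$ as $x_i\to\infty$, with $C$ independent of $t$.

Fix $t$ such that the increment $\Delta u_i$ has mean at most $-1$ whenever $x_i$ exceeds some threshold. For small $\varepsilon$ we then have $\EE_ze^{\varepsilon\Delta u_i}\le1-\varepsilon/2$ above the threshold, and $\EE_ze^{\varepsilon\Delta u_i}\le2$ everywhere. Put $\Phi=\sum_ie^{\varepsilon u_i}$. By \eqref{gap}, the stations below the threshold contribute $o(\Phi)$ as $|x|\to\infty$. Hence
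\[
\EE_z\Phi(Z(t))\le(1-\varepsilon/4)\Phi(z)+C.
\]
By the Foster--Lyapunov criterion \cite{MT}, the chain is positive recurrent and $\Phi$ is $\pi$-integrable. This is \eqref{light}, and Theorem~\ref{t1} gives the following.

\begin{cor}
For a generalized Jackson network with phase-type distributions which satisfies \eqref{load}, relations \eqref{ratio}--\eqref{gum} hold for the number of customers in any nonempty set of stations.
\end{cor}
\end{example}

\begin{example}[One server and many queues]\label{ex2}
Let $d$ queues have independent Poisson inputs with rates $\lambda_i>0$ and exponential service requirements with rates $\mu_i$. Assume that
\begin{equation}\label{load2}
\sum_i\lambda_i/\mu_i<1.
\end{equation}
The queues share one server under one of the following disciplines: preemptive priority; generalized processor sharing with positive weights; cyclic polling with exhaustive service at every queue; cyclic polling with at most $k_i<\infty$ services per visit to queue $i$, for every $i$. Switchover times are zero.

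Let $o$ be the empty state. For polling, $J$ records the position of the server and, in the limited case, the number of services completed during the current visit. Property (M1) is clear, and one arrival gives (M2). For the first three disciplines one service completion gives (M3). For the last one we let the server make a full round and then replace, by arrivals, all the served customers except one at queue $i$.

The server works whenever the system is not empty. So $T$ is the sum of an idle period and a busy period of a stable $M/G/1$ queue whose service time is a mixture of exponential laws. Hence $T$ has an exponential moment, and Theorems~\ref{t1} and~\ref{t2} apply.

\begin{cor}
Under \eqref{load2} and any of these four disciplines, relations \eqref{ratio}--\eqref{gum} hold for the number of customers in any nonempty set of queues.
\end{cor}
\end{example}

\begin{example}[General service times]
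Consider the two polling systems of Example~\ref{ex2}, now with arbitrary strictly positive service times which have means $1/\mu_i$ and finite moments of all orders. Add the residual service time to the phase. The number of service completions at a queue in a unit of time is at most one plus a renewal count, so (P1) holds. The process in (P2) is obtained by treating queue $i$ as never empty. Arrivals to that queue then affect nothing but its length, which gives alternative (a) of (P3). Under \eqref{load2} the busy period of the associated $M/G/1$ queue has all moments. Theorem~\ref{t3} yields the following.

\begin{cor}
For these polling systems, under \eqref{load2}, the logarithmic asymptotics \eqref{rough} implies all of \eqref{ratio}--\eqref{gum}.
\end{cor}

\begin{rem}
The same argument verifies $(\mathbb P)$ for the networks of Example~\ref{ex1} with arbitrary strictly positive service times, provided that the external streams are Poisson and $\lambda_i>0$ for $i\in I$. The other two hypotheses of Theorem~\ref{t3} must then be checked separately. For large deviations of the stationary law of such networks see \cite{Puh}.
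\end{rem}
\end{example}

\end{document}
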